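# Near-Optimal Regret For Bandits With Long Unknown Cool-Down Periods: An h-Index Law

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how regret depends on the cool-down durations in the bandit model of Zhu & Liu (2025). In that model a successful pull disables an arm for a fixed, unknown number of rounds, only rewards are observed, and regret is measured against the best active arm. Consider $M\ge2$ arms, a horizon $T\ge M$, and arm-wise bounds $D_k\le T$ on the durations. Let $H$ be the h-index of the numbers $\sqrt{D_k}$, and let $\Psi$ be the sum of the $H$ largest of them. We prove that the minimax regret is of order $\sqrt{MT}+\Psi$, up to a factor $O(\log T)$. The lower bound of order $\Psi$ holds even when the success rates are known. The upper bound is attained by an algorithm that knows $T$ but no bound on the durations. For a common bound $D$, the cost $\Psi$ is of order $\min\{D,M\sqrt D\}$, whereas the existing analysis contains a term of order $M^2D^2$.

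## 1 Introduction

In a stochastic multi-armed bandit, an agent learns which arm is best while collecting rewards. With $M$ arms and $T$ rounds, the minimax regret is of order $\sqrt{MT}$. Upper confidence bound (UCB) algorithms come within a logarithmic factor of this rate (Auer et al., 2002a;b).

Several lines of work allow arms to become unavailable. In sleeping bandits (Kleinberg et al., 2010) and blocking bandits (Basu et al., 2019; Atsidakou et al., 2021), the agent knows which arms are available. In recharging and recovering bandits (Kleinberg & Immorlica, 2018; Pike-Burke & Grünewälder, 2019), the reward depends on the time since the last pull. Hira et al. (2026) study hidden Markovian states and compete with the best single arm.

Zhu & Liu (2025) introduced a model in which a *successful* pull starts a cool-down whose end the agent cannot see. Their applications are occupied radio channels, coupons, and abilities in games. They obtain logarithmic regret given a bound $D$ on the durations, and treat $D$ as a constant. They give no lower bound specific to unknown durations.

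The size of $D$ matters in these applications, since a weekly coupon on a busy website is inactive for a very large number of rounds. We ask how far the dependence on the durations can be improved.

For one arm, there is a classical square-root trade-off between checking too often and noticing a change too late. It appears in the theory of inspection schedules (Derman, 1961; Barlow et al., 1963), and a related trade-off appears in apple tasting (Helmbold et al., 2000). Our question concerns many arms that have unknown success rates, cool down repeatedly, and share one pull per round.

### 1.1 Contributions

1. For every vector of arm-wise bounds $D_k\le T$, we prove a regret lower bound of order $\Psi$. It holds for suitable fixed success rates that are known to the agent.

2. We give an algorithm with regret $O((\sqrt{MT}+\Psi)\log T)$, where $\Psi$ is now computed from the true durations. It needs the horizon but no bound on the durations.

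3. For $2\le M\le T$ and a common bound $D\le T$, it follows that the minimax regret is $\sqrt{MT}+\min\{D,M\sqrt D\}$ up to a factor $O(\log T)$. The bounds match up to a constant when the second term exceeds the first by a fixed power of $T$.

### 1.2 Problem Formulation

There are $M$ arms and $T$ rounds, with $2\le M\le T$. Arm $k$ has a success rate $p_k\in(0,1)$ and an integer cool-down duration $l_k\ge0$. Durations above $T$ are indistinguishable from $T$, so we assume $l_k\le T$. The labels of the arms carry no information.

The *age* of an arm in round $t$ is $t-s$, where $s<t$ is the round of its latest success. The age is infinite before the first success. Arm $k$ is *active* when its age exceeds $l_k$, and $\mathcal A(t)$ denotes the set of active arms.

In round $t$ the agent pulls an arm $a(t)$ and observes only its reward. An active arm $k$ yields 1 (a success) with probability $p_k$, and 0 otherwise. An inactive arm yields 0. The regret is

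$$R(T)=\mathbf E\sum_{t=1}^T\Big(\max_{k\in\mathcal A(t)}p_k-p_{a(t)}\mathbf 1\{a(t)\in\mathcal A(t)\}\Big),$$

where an empty maximum is 0. This is the regret analyzed by Zhu & Liu (2025). The indicator makes explicit that an inactive pull earns nothing, as in the proof of their Theorem 4. They also assume distinct success rates. By continuity of $R(T)$ in $p$, this does not affect worst-case bounds.

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are absolute.

### 1.3 Technical Challenges

**Overlapping Losses:** A round costs at most 1, however many active arms the agent overlooks. Single-arm lower bounds therefore cannot simply be added.

**Competing Probes:** Testing a duration requires a pull at a particular age. Several arms may need the same round, so single-arm search procedures cannot simply be run in parallel.

**Ambiguous Failures:** A long run of zeros may come from a long cool-down or from a small success rate. Without a bound on the durations, waiting does not resolve the ambiguity.

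## 2 Algorithm

The algorithm keeps integers $L_k<U_k$ that are intended to satisfy $L_k<l_k+1\le U_k$. The upper end is certified by a success. The lower end is inferred from $n$ failures. Table 1 lists the terms we use.

Table 1: Variables and Concepts

| Concept | Definition |
|---|---|
| pending arm | An arm that is not discarded and has $U_k=\infty$ |
| bracketed arm | An arm that is not discarded and has $U_k<\infty$ |
| $w_k$, $q_k$ | The width $w_k=U_k-L_k$, and $q_k=\lceil w_k/3\rceil$ |
| safe arm | A bracketed arm of age at least $U_k$ |
| uncertain arm | A bracketed arm with age in $(L_k,U_k)$ |
| central arm | A bracketed arm with age in $[L_k+q_k,\,U_k-q_k]$ |
| sweep | One pull of each pending arm, in consecutive rounds |

---

**Algorithm 1:** Unknown Cool-Down Durations Without an Upper Bound

**Input:** horizon $T$, integers $n\ge1$ and $K\ge2$.

The algorithm stops after round $T$. In every phase, if a pending arm $k$ succeeds at age $a$, set $U_k=a$.

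**Phase 1 (Screening).** Its last round is denoted by $\tau_1$.

1. For each $k$, pull $k$ until it succeeds, at most $n$ times. If all $n$ pulls fail, discard $k$. Otherwise set $(L_k,U_k)=(0,\infty)$.
2. While more than $2\sqrt t$ arms are pending, where $t$ is the number of rounds played, perform a sweep.

**Phase 2 (Joint Search).** Its last round is denoted by $\tau_2$, with $\tau_2=\tau_1$ if the phase is empty. A bracketed arm $k\ne1$ is *wide* if $w_k\ge12Kn$. While some arm is wide, run the following epoch.

3. Pull arm 1 for $\tau_1$ rounds. Divide the subsequent rounds into blocks $1,2,\dots$ of length $n$.
4. For each wide arm $k$ in turn, put $x_{k,i}=L_k+iw_k/K$. Book block $b_k$ and the blocks $b_k+\lfloor x_{k,i}/n\rfloor$ for $1\le i<K$. Here $b_k$ is the least positive integer for which none of these blocks is already booked.
5. In block $b_k$, pull $k$ until it succeeds. If all $n$ pulls fail, discard $k$.
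6. Otherwise, pull $k$ in its later blocks until it succeeds once more. After a block of $n$ failures, set $L_k$ to the age in the first round of that block. At a success, set $U_k$ to the current age.
7. Pull arm 1 in all other rounds, up to the end of the last booked block.

**Phase 3 (Exploitation).** In each round, apply the first applicable rule among 8–11, and then rule 12.

8. *Sweep round.* For every integer $i\ge\sqrt{\tau_2}$, start a sweep in round $i^2+1$ and continue it to its end.
9. *Dense probe.* Pull a central arm.
10. *Sparse probe.* Pull an uncertain arm $k$ that was not pulled in the previous $\lfloor\sqrt{w_k}\rfloor$ rounds.
11. *Ordinary round.* Pull a safe arm maximizing $\hat p_k+\sqrt{2\log T/N_k}$. Here $N_k$ and $\hat p_k$ are the number and the average reward of the earlier safe pulls of $k$ under this rule. The index is infinite if $N_k=0$. If no arm is safe, pull arm 1.
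12. *Update.* If an uncertain arm $k$ has just succeeded at an age $a\le U_k-q_k$, set $U_k=a$. If $n$ dense probes of $k$ have failed since $(L_k,U_k)$ last changed, increase $L_k$ by $q_k$.

---

**Screening**

The stopping rule in line 2 separates the arms into two groups. The arms that have succeeded twice are learned together in Phase 2. The few remaining arms are learned during Phase 3.

**Joint Search**

Phase 2 gives up its rewards in order to narrow many brackets at once. Shifting the start of each cool-down prevents the tests from colliding. Arm 1 fills unused rounds, because the agent cannot stay idle.

**Exploitation**

Dense probes narrow the brackets. Sparse probes limit the loss while a bracket is still wide. Ordinary rounds use the sleeping UCB rule of Kleinberg et al. (2010) on the safe arms.

At most $2\sqrt{\tau_1}\le2i$ arms are pending in this phase. Hence sweep $i$ ends before round $(i+1)^2$, and sweeps never overlap.

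## 3 Additional Concepts

### 3.1 The Cool-Down Index

Sort a vector $l$ of durations as $l_{(1)}\ge\dots\ge l_{(M)}$, and define

$$H(l)=\#\{i:\ l_{(i)}\ge i^2\},\qquad \Psi(l)=\sum_{i=1}^{H(l)}\sqrt{l_{(i)}}.$$

Thus $H$ is the h-index (Hirsch, 2005) of the square roots of the durations.

The intuition is as follows. Watching an arm of duration $l$ uses a fraction $1/\sqrt l$ of the rounds and costs about $\sqrt l$. These costs add up until no rounds are left to use.

Both $H$ and $\Psi$ are nondecreasing in every coordinate. The definition also gives

$$H^2\le\Psi,\qquad\text{and}\qquad l_{(i)}<(H+1)^2\ \text{ for all } i>H. \tag{1}$$

If all durations equal $D$, then $\Psi=\min\{M,\lfloor\sqrt D\rfloor\}\sqrt D$. If $l_k=\lfloor D/k\rfloor$ and $M\ge D^{1/3}$, then $\Psi$ is of order $D^{2/3}$.

### 3.2 Strong and Weak Arms

Arm $k$ is *strong* if $p_k\ge3\log T/n$, and *weak* otherwise. Let $p_{\rm weak}$ be the largest success rate of a weak arm, or 0 if there is none.

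Let $\Delta_k$ be the smallest positive difference $p_j-p_k$, with $\Delta_k=\infty$ for a best arm.

## 4 Theoretical Results and Comparisons

### 4.1 Lower Bound

**Theorem 1** (Lower Bound). *Let $\mathbf D=(D_1,\dots,D_M)$ be integers with $T\ge D_1\ge\dots\ge D_M\ge0$, and let $m=\lceil H(\mathbf D)/192\rceil$. Fix any success rates with $p_k\ge3/4$ for $k\le m$ and $p_k\in[1/4,1/2]$ for $k>m$. For every algorithm, even one that knows $p$, $\mathbf D$ and $T$, there are durations with $l_M=0$ and $D_k/9\le l_k\le D_k$ for all $k<M$ such that*

$$R(T)\ge\frac{\Psi(\mathbf D)}{50000}-1.$$

We have not optimized the constants.

### 4.2 Upper Bound

**Theorem 2** (Upper Bound). *On every instance $(p,l)$, Algorithm 1 satisfies*

$$R(T)\le C\Big(\Psi(l)+H(l)^2\log_KT+K^2Mn\log T\Big)+Tp_{\rm weak}+\min\Big\{6\sqrt{MT\log T},\ \sum_k\frac{16\log T}{\Delta_k}\Big\}.$$

Let $R^*(\mathbf D,T)$ be the minimax regret over all success rates and all durations $l\le\mathbf D$.

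**Corollary 1** (Minimax Regret). *For every $\mathbf D\in\{0,\dots,T\}^M$,*

$$c\big(\sqrt{MT}+\Psi(\mathbf D)\big)\le R^*(\mathbf D,T)\le C\Big(\Psi(\mathbf D)+\big(\sqrt{MT}+H(\mathbf D)^2\big)\log T\Big).$$

*If $\Psi(\mathbf D)\ge T^{\epsilon}\sqrt{MT}$ for some $\epsilon\in(0,1]$, then also $R^*(\mathbf D,T)\le C\Psi(\mathbf D)/\epsilon$.*

By (1), the two sides of the display differ by a factor $O(\log T)$.

**Remark 1** (Comparison with known durations). When the durations are known, rule 11 applied to the active arms has regret $O(\sqrt{MT\log T})$, whatever the durations are (see Lemma 6). Up to logarithms, hiding durations bounded by $D$ is therefore free in the minimax sense while $D\le\max\{\sqrt{MT},T/M\}$. Beyond that point the rate is $D$ if $D\le M^2$, and $M\sqrt D$ if $D\ge M^2$.

**Remark 2** (Comparison with Zhu & Liu, 2025). The additive constant in the proof of their Theorem 4 contains

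$$\sum_{j=2}^M j\,\frac{(D+l_j)(D-l_j+1)}2 .$$

This is of order $M^2D^2$ when all $l_j\le D/2$.

Fix rates as in Theorem 1 and let $D\ge M^2$. Suppose that $R(T)\le A\log T+B$ for all $T$ and all durations at most $D$, where $A$ does not depend on $D$. Taking $T=D$ in Theorem 1 gives

$$B\ge M\sqrt D/50000-1-A\log D.$$

So as $D$ grows, the additive term cannot be reduced below order $M\sqrt D$.

Conversely, suppose a lower bound $\gamma$ on the rates is known. Theorem 2 with $K=2$ and $n=\lceil3\log T/\gamma\rceil$ gives

$$R(T)=O\Big(M\sqrt D+M^2\log T+\frac{M\log^2T}{\gamma}+\sum_k\frac{\log T}{\Delta_k}\Big).$$

This has the optimal dependence on $D$, at the price of a $\log^2T$ term. It does not improve their coefficient of $\log T$ for fixed $D$.

**Sketched proof of Theorem 2:** Screening takes $O(Mn+H^2)$ rounds in expectation, and the joint search takes $O(1+\log_KT)$ epochs. In Phase 3 we consider each passage of an arm through its uncertain ages. If the passage covers all central ages, at least a third of it consists of dense probes and sweep rounds. A covering argument then bounds all such passages together, regardless of which arms were served. Each bracket has at most two other passages, and sparse probes limit their cost to $O(\sqrt{w_k})$. Appendix A contains the complete proofs.

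## 5 Further Discussions

### 5.1 Stronger Feedback

Theorem 1 remains true if the agent is told after each pull whether the pulled arm was active. The coupling in its proof is unchanged. The cost $\Psi$ thus comes from not seeing the arms that were not pulled.

### 5.2 Scope of the Lower Bound

The lower bound cannot hold for all success rates. For example, an agent who knows that the best arm has no cool-down suffers no regret. Our results also concern the benchmark of Zhu & Liu (2025), the best active arm along the agent's own trajectory. We make no claim about regret against an optimal long-term schedule.

## 6 Conclusion

We determined the minimax regret of bandits with fixed unknown cool-downs up to one logarithmic factor, for arbitrary arm-wise bounds on the durations. The cost of hiding the durations is the sum $\Psi$, and an algorithm can adapt to it without knowing any bound. It remains open whether the term $H^2\log T$ can be replaced by $H^2$ while keeping only polylogarithmic factors on $\sqrt{MT}$.

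## A Regret Analysis

### A.1 Lower Bound

*Proof of Theorem 1:* Write $H=H(\mathbf D)$ and $\Psi=\Psi(\mathbf D)$. We may assume $\Psi>50000$. Note that $m<M$. Call the arms $1,\dots,m$ *premium*. For these arms put

$$h_k=\lfloor\sqrt{D_k}/2\rfloor,\qquad Q=\sum_{k\le m}h_k .$$

If $H\ge192$, then $\sqrt{D_k}\ge H$ for $k\le m$, and $m\le H/96$. If $H<192$, then $m=1$ and $\sqrt{D_1}\ge\Psi/H\ge192$. In both cases $h_k\ge\sqrt{D_k}/3$, and

$$h_k\ge32m\ \ (k\le m),\qquad \sum_{k\le m}\frac1{h_k}\le\frac1{32},\qquad Q\ge\frac{m\Psi}{3H}\ge\frac{\Psi}{576}. \tag{2}$$

For $k\le m$, draw $l_k$ independently and uniformly from $\{h_k^2,\dots,2h_k^2-1\}$. Set $l_k=D_k$ for $m<k<M$, and $l_M=0$. These durations lie in the stated ranges. All expectations below include this draw.

Call a pull *good* if it is a pull of an active premium arm. Call a round *costly* if the pulled arm is inactive, or if some premium arm is active and the pull is not good.

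Arm $M$ is always active, and premium rates exceed the other rates by at least $1/4$. So every costly round has regret at least $1/4$. Let $Z$ be the number of costly rounds. We show that $\mathbf EZ\ge Q/20$.

**Part 1: good pulls are rare.** Let $I$ be an interval of at most $h$ rounds, where $h\ge h_m$. Suppose that the event $\{t\in I\}$ is determined by $l$ and the history before round $t$.

Premium arm $j$ succeeds at most $1+h/h_j^2$ times in $I$. A good pull succeeds with conditional probability at least $3/4$. By (2),

$$\mathbf E[\text{number of good pulls in }I]\le\frac43\sum_{j\le m}\Big(1+\frac h{h_j^2}\Big)\le\frac h{12}. \tag{3}$$

Let $s_k$ be the round of the first success of arm $k$, with $s_k=\infty$ if there is none. If $s_k>h_1^2$, then $k$ is active throughout $[1,h_1^2]$. Suppose this has probability at least $1/4$ for some premium arm. Then (3) gives

$$\mathbf EZ\ge h_1^2/4-h_1^2/12\ge mh_1\ge Q,$$

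and we are done. We therefore assume $\mathbf P(s_k\le h_1^2)\ge3/4$ for all $k\le m$.

**Part 2: each arm is probed often or noticed late.** If $s_k\le h_1^2$, let

$$I_k=\{s_k+l_k+1,\dots,s_k+l_k+h_k\}.$$

This interval ends by round $4h_1^2\le T$. If $s_k>h_1^2$, let $I_k=\emptyset$.

Let $F_k$ be the number of pulls of $k$ while it is inactive. Let $E_k$ be the event that $I_k$ is nonempty and contains no pull of $k$.

Generate the rewards from independent uniform variables $\xi_t$, so that an active pull succeeds if $\xi_t<p_{a(t)}$. Fix these variables, the agent's random seed, and all durations other than $l_k$. This fixes $s_k$. Suppose that $s_k\le h_1^2$.

Consider the run in which $k$ never becomes active again after round $s_k$. Let $a_1<a_2<\cdots$ be the ages at which $k$ is pulled after $s_k$ in that run. The real run makes the same choices up to and including the first of these pulls at an age above $l_k$.

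Suppose that $k$ is pulled in $I_k$ and that $F_k<h_k/4$. Then $a_i-h_k\le l_k<a_i$ for some $i\le F_k+1\le h_k/2$. At most $h_k^2/2$ values of $l_k$ have this property. So with conditional probability at least $1/2$, either $F_k\ge h_k/4$ or $E_k$ occurs. Hence

$$\mathbf E[4F_k+h_k\mathbf 1_{E_k}]\ge\tfrac38h_k. \tag{4}$$

**Part 3: the intervals overlap little.** Keep the same variables fixed, and let $j\ne k$ be premium. The event $\{s_j<s_k\}$ does not depend on $l_k$, and on this event neither does $I_j$. Any fixed round belongs to $I_k$ with conditional probability at most $1/h_k$. Thus

$$\mathbf E\big[|I_j\cap I_k|\,\mathbf 1\{s_j<s_k\}\big]\le h_j/h_k.$$

Summing over ordered pairs and using (2) gives $\mathbf E\sum_{j<k}|I_j\cap I_k|\le Q/32$.

On $E_k$, arm $k$ is active throughout $I_k$. Every round of $I_k$ without a good pull is then costly. Subtracting the overlaps and applying (3) to each $I_k$, we obtain

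$$\mathbf EZ\ge\sum_{k\le m}h_k\mathbf P(E_k)-\frac Q{32}-\frac Q{12}.$$

We also have $Z\ge\sum_kF_k$. Together with (4), these two bounds give

$$5\,\mathbf EZ\ge\Big(\frac38-\frac1{32}-\frac1{12}\Big)Q\ge\frac Q4 .$$

The regret averaged over $l$ is therefore at least $Q/80\ge\Psi/46080$. Some choice of $l$ attains this average. ∎

### A.2 Upper Bound

In this section $H=H(l)$ and $\Psi=\Psi(l)$. The times $\tau_1$ and $\tau_2$ are capped at $T$.

We use the following standard fact. If pulls of an active arm $k$ are selected by a rule that depends only on the past, their successive outcomes are independent Bernoulli($p_k$) variables.

#### A.2.1 Basic Properties

Call a pull a *test* if it is made in line 1, 5, 6 or 9. Let $\mathcal E$ be the event that no strong arm has $n$ consecutive failures in the sequence of its tests made while it is active.

**Lemma 1.** *Safe arms are always active. Moreover $\mathbf P(\mathcal E^c)\le1/T$. On $\mathcal E$, a strong arm $k$ is never discarded and always satisfies $L_k\le l_k$.*

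*Proof.* Every finite value of $U_k$ is an age at which $k$ succeeded, so $U_k>l_k$.

A union bound gives $\mathbf P(\mathcal E^c)\le MT\cdot e^{-3\log T}\le1/T$.

In line 1 the pulled arm has not yet succeeded, so it is active. In line 5 it is also active, because a wide arm has $U_k\le\tau_1$ and has just rested for $\tau_1$ rounds. Discarding an arm therefore requires $n$ consecutive failed active tests.

Finally, $L_k$ is raised to a value $x$ only after $n$ consecutive failed tests at ages at least $x$. If $x>l_k$, all of these tests were active. ∎

**Lemma 2.** *We have $\mathbf E\tau_1\le5Mn+(H+1)^2$, and*

$$\mathbf E\tau_2=O\big(\Psi+H^2\log_KT+K^2Mn\log T\big).$$

*Proof.* Let $J_k$ count the pulls of $k$ while it is both pending and active. Arm $k$ becomes pending with probability at most $np_k$, and it stops being pending at its next success. Hence $\mathbf EJ_k\le np_k\cdot(1/p_k)=n$.

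Line 1 ends by round $Mn$. By (1), at most $H$ pending arms are inactive after round $t_0=Mn+(H+1)^2$.

A complete sweep of line 2 that starts after $t_0$ has more than $2H$ pulls. At least half of them are therefore active. Allowing for one sweep that straddles $t_0$ and one that is cut by the horizon,

$$\tau_1\le t_0+2M+2\sum_kJ_k .$$

This proves the first claim.

In line 4, fewer than $KM$ blocks are already booked, and each excludes at most $K$ values of $b_k$. So $b_k\le K^2M$. Since $x_{k,i}\le U_k\le\tau_1$, an epoch lasts at most $2\tau_1+K^2Mn$ rounds.

After a success in block $b_k$, the ages tested in block $b_k+\lfloor x_{k,i}/n\rfloor$ lie in $(x_{k,i}-2n,\ x_{k,i}+n)$. This range lies inside the old bracket. Unless the arm is discarded, its new width is thus at most

$$\frac{w_k}K+3n\le\frac{5w_k}{4K}\le K^{-2/3}w_k .$$

All widths start below $T$, so there are at most $1+\frac32\log_KT$ epochs. The second claim follows from the first and (1). ∎

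#### A.2.2 Pending Arms

A *stage* of a bracketed arm $k$ is a maximal interval of Phase 3 during which $(L_k,U_k)$ is constant. The round that triggers an update belongs to the old stage.

Let $w_k^0$ be the width in the first stage, or 0 if there is no stage. Rule 12 multiplies the width by at most $2/3$. Each arm therefore has $O(\log T)$ stages, and

$$\sum_{\text{stages of }k}\sqrt{w_k}\le6\sqrt{w_k^0}. \tag{5}$$

Put $\Gamma=\mathbf E\tau_2+\Psi+KMn$.

**Lemma 3.** *Each of the following has expectation $O(\Gamma)$:*

1. *the number of sweep rounds in Phase 3;*
2. *the sum $\sum_k\sqrt{w_k^0}$;*
3. *the sum $\sum_kp_kY_k$, where $Y_k$ counts the rounds of Phase 3 in which $k$ is pending and active.*

*Proof.* Let $P$ be the set of arms pending when Phase 3 starts, with $P=\emptyset$ if it never starts. Condition on the history up to $\tau_2$. For $k\in P$, let $s_k\le\tau_2$ be the round of its only success so far, and put

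$$j_k=\Big\lceil\sqrt{\max\{\tau_2,\ s_k+l_k\}}\Big\rceil .$$

While it is pending, arm $k$ is active in every sweep of index at least $j_k$. So it is not pending after round $(j_k+G_k)^2$, where $G_k$ is geometric with $\mathbf EG_k=1/p_k$ and $\mathbf EG_k^2\le2/p_k^2$.

It follows that $\sqrt{w_k^0}$ and the number of sweep pulls of $k$ are both at most $j_k+G_k$. The rounds counted by $Y_k$ come after round $(j_k-1)^2$, so

$$Y_k\le(j_k+G_k)^2-(j_k-1)^2\le2G_k(2j_k+G_k).$$

Thus the contribution of $k$ to each of the three quantities has conditional expectation at most $4(j_k+1/p_k)$.

Now $j_k\le\sqrt{\tau_2}+\sqrt{l_k}+1$ and $|P|\le2\sqrt{\tau_2}$. By (1),

$$\sum_{k\in P}j_k\le\Psi+2\sqrt{\tau_2}\,\big(\sqrt{\tau_2}+H+2\big)=O(\tau_2+\Psi).$$

Also $\mathbf P(k\in P)\le np_k$, so $\mathbf E\sum_{k\in P}1/p_k\le Mn$.

Arms outside $P$ contribute only to the second quantity. For such an arm, $w_k^0<12Kn$ if $k\ne1$, and $w_k^0\le\tau_2$ if $k=1$. ∎

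#### A.2.3 Uncertain Arms

A *pass* of arm $k$ is a maximal run of consecutive rounds, within one stage, in which $k$ is uncertain and its age grows by one per round. A pass is *complete* if it includes every central age.

Only the first and last passes of a stage can be incomplete. Indeed, every pass other than the first starts at age $L_k+1$. If it is also not the last, it contains no success at an age at most $U_k-q_k$, since such a success ends the stage. It therefore reaches age $U_k-q_k$.

**Lemma 4.** *There is a set $B^*$ of rounds that contains all sweep rounds of Phase 3, all dense probes and all complete passes, and that satisfies $\mathbf E|B^*|=O(\Gamma+Mn\log T)$.*

*Proof.* Let $B$ consist of the sweep rounds and dense probes of Phase 3. An arm receives at most $n$ dense probes in each of its stages. By Lemma 3, $\mathbf E|B|=O(\Gamma+Mn\log T)$.

Split $B$ into maximal intervals, and extend each interval on both sides by its own length. Let $B^*$ be the union of the extended intervals. Then $|B^*|\le3|B|$.

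A complete pass contains $w_k-2q_k+1$ consecutive rounds in which $k$ is central. All of these rounds belong to $B$, whichever arms were pulled in them. The pass extends at most $q_k-1$ rounds further on either side. Since $3q_k\le w_k+2$, we have $q_k-1\le w_k-2q_k+1$. Hence the pass lies in $B^*$. ∎

**Lemma 5.** *Let $S$ be the number of sparse probes outside $B^*$. Let $Y_k'$ count the ordinary rounds outside $B^*$ in which $k$ is uncertain and active. Then*

$$\mathbf E\Big[S+\sum_kp_kY_k'\Big]=O(\Gamma).$$

*Proof.* All these rounds lie in incomplete passes of the arm concerned. Fix a stage of arm $k$, with width $w$, and condition on the history at its start.

Sparse probes of $k$ in this stage are more than $\sqrt w$ rounds apart, and a pass has fewer than $w$ rounds. So a pass contains at most $2\sqrt w$ of them. The stage contributes at most $4\sqrt w$ to $S$.

If $k$ is uncertain in an ordinary round, it was pulled within the previous $\lfloor\sqrt w\rfloor$ rounds, since otherwise rule 10 would apply. Assign each such round to the latest earlier pull of $k$. A pull receives at most $\sqrt w$ rounds of the stage.

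Within a pass, a round in which $k$ is active is assigned either to a failed active pull in the pass, or to the last pull before the first active round of the pass. A pass with $f$ failed active pulls therefore contributes at most $(1+f)\sqrt w$ to $Y_k'$.

A success ends the first pass, so $\mathbf E[1+f]\le1/p_k$ for that pass.

Any later incomplete pass starts at age $L_k+1$ and stays below age $U_k-q_k$. Its value of $f$ is at most the number $f'$ of failed active pulls, in the whole stage, at uncertain ages at most $U_k-q_k$. A success at such a pull ends the stage, so $\mathbf E[1+f']\le1/p_k$.

The stage thus contributes at most $2\sqrt w$ to $p_kY_k'$ in conditional expectation. Summing over stages with (5), and applying Lemma 3, completes the proof. ∎

#### A.2.4 Safe Arms

In an ordinary round $t$ with at least one safe arm, let $g_t=\max_{k\text{ safe}}p_k-p_{a(t)}$. In all other rounds let $g_t=0$. The next lemma is the usual UCB estimate.

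**Lemma 6.**

$$\mathbf E\sum_tg_t\le M+1+\min\Big\{6\sqrt{MT\log T},\ \sum_k\frac{16\log T}{\Delta_k}\Big\}.$$

*Proof.* Safe pulls are active. By Hoeffding's inequality and a union bound, with probability at least $1-2/T^2$ we have $|\hat p_k-p_k|\le\sqrt{2\log T/N_k}$ for all arms and all $1\le N_k\le T$. The complementary event contributes at most 1.

The first safe pulls of the arms contribute at most $M$. On the event above, every later safe pull has $g_t\le2\sqrt{2\log T/N_{a(t)}}$. So the next $x$ safe pulls of an arm contribute at most $4\sqrt{2x\log T}$.

The Cauchy–Schwarz inequality now gives the first bound. For the second, a pull of $k$ with $g_t>0$ has $g_t\ge\Delta_k$, which requires $N_k\le8\log T/\Delta_k^2$. ∎

*Proof of Theorem 2:* By Lemma 1, the event $\mathcal E^c$ contributes at most 1 to the regret. Charge regret 1 to every round up to $\tau_2$, every round of $B^*$, and every sparse probe outside $B^*$. All remaining rounds are ordinary.

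Consider such a round $t$ on $\mathcal E$. If no arm is active, its regret is 0. Otherwise let $k$ be a best active arm.

- If $k$ is weak, the regret is at most $p_{\rm weak}$.
- If $k$ is safe, the regret is $g_t$.
- In the remaining case, Lemma 1 shows that $k$ is not discarded and that its age exceeds $L_k$. So $k$ is pending or uncertain. The round is counted in $Y_k$ or $Y_k'$, and its regret is at most $p_k$.

Therefore

$$R(T)\le1+Tp_{\rm weak}+\mathbf E\Big[\tau_2+|B^*|+S+\sum_kp_k(Y_k+Y_k')+\sum_tg_t\Big].$$

Substituting Lemmas 2–6 proves the theorem. ∎

### A.3 Minimax Regret

*Proof of Corollary 1:* When all durations are 0, the problem is an ordinary Bernoulli bandit. For $M\ge2$, every algorithm has worst-case regret at least $\frac1{20}\min\{\sqrt{MT},T\}$ on such bandits (Auer et al., 2002b; see also Garivier et al., 2019, inequality (3)).

Hence $R^*\ge\sqrt{MT}/20\ge1/10$. After relabeling the arms, Theorem 1 gives $\Psi(\mathbf D)\le50000(R^*+1)=O(R^*)$. This proves the lower bound.

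For the upper bounds, take $n=\lceil\sqrt{T/M}\rceil$. Then $Mn\le2\sqrt{MT}$ and $Tp_{\rm weak}\le3\sqrt{MT}\log T$. Theorem 2 and the monotonicity of $H$ and $\Psi$ give

$$R^*=O\big(\Psi(\mathbf D)+H(\mathbf D)^2\log_KT+K^2\sqrt{MT}\log T\big).$$

The choice $K=2$ proves the first upper bound.

For the second, take $K=\lceil T^{\epsilon/3}\rceil$. Then $\log_KT\le3/\epsilon$ and $K^2\log T\le12T^\epsilon/\epsilon$. By (1) and the assumption on $\Psi(\mathbf D)$, every term is $O(\Psi(\mathbf D)/\epsilon)$. ∎
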